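# Asymptotic efficiency of adaptive basis sampling for thin-plate smoothing splines

Claude

*Autonomous unpublished manuscript*

## Summary

Adaptive basis sampling draws the knots of a smoothing spline from slices of the response. Existing theory gives convergence rates, but does not say whether slicing saves any basis functions over uniform sampling. We answer this question for thin-plate splines in any dimension, when the regression function lies at the upper end of the usual smoothness scale. We first find the exact asymptotic approximation error of a randomly sampled basis; it is also the loss of the estimator when the basis is the limiting factor. With Gaussian errors and equal allocation to $K$ equally wide slices, the knots from the outer slices collapse onto the extremes of the regression function. Under growth conditions on the number of knots, the efficiency relative to uniform sampling then tends to exactly $1/K$ for fixed odd $K$, whatever the function, and has order $1/\min\{K,(\log n)^{1/2}\}$ when $K$ grows. Unequal allocation can nevertheless beat uniform sampling, and we characterize the best allocation. An example with two-point errors shows that using many slices can worsen the convergence rate by a power of $n$.

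*Some key words*: Basis sampling; Concomitant; Nyström approximation; Optimal design; Relative efficiency; Stochastic homogenization; Thin-plate spline.

## 1. Introduction

Suppose that we observe

$$y_i=\eta_0(x_i)+\epsilon_i\qquad(i=1,\ldots,n),$$

where the $x_i$ are drawn independently from a density $f$ on a bounded domain $\mathcal X\subset\mathbb R^d$. The errors are independent and identically distributed, independent of the $x_i$, with mean zero and variance $\sigma^2$. The thin-plate smoothing spline minimizes

$$\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta),\qquad J(\eta)=\int_{\mathcal O}\sum_{|\nu|=m}\frac{m!}{\nu!}(\partial^\nu\eta)^2\,\mathrm dx,\tag{1}$$

where $\mathcal O$ is $\mathbb R^d$ or $\mathcal X$, and $r=2m/d>1$. The case $d=1$, $m=2$ is the cubic smoothing spline. The solution has one basis function for each observation. Basis sampling keeps only $n^*$ of them, which lowers the cost from $O(n^3)$ to $O(nn^{*2})$.

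Gu & Kim (2002) and Kim & Gu (2004) sampled the basis functions uniformly. Ma et al. (2015) proposed adaptive basis sampling, which cuts the range of the response into slices and samples within each slice. For smoothness index $p\in[1,2]$, both schemes were analysed with $n^*\asymp n^{2/(pr+1)+\delta}$, and the evidence in favour of slicing is numerical. Meng et al. (2020) reduced the requirement to $n^{(1+\delta)/(pr+1)}$ with space-filling knots. Related bounds are known for Nyström regression (Rudi et al., 2015) and for approximation from random points (Krieg & Sonnleitner, 2024).

These results concern orders of magnitude, so they cannot rank two random schemes that share an exponent. Exact constants are known for univariate splines with deterministic knots (Barrow & Smith, 1978; Agarwal & Studden, 1980), for random quantizers (Zador, 1982; Cohort, 2004), and for sub-Gaussian sketches (Dereziński et al., 2020). We know of no such result for thin-plate splines with random knots, or for knots chosen through the response.

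In this paper we ask how many uniformly sampled basis functions one adaptively sampled basis function is worth. For $p=2$, we show that knots scattered with intensity $kq(x)$ leave a squared error asymptotic to

$$\kappa\,k^{-2r}\int\{(-\Delta)^m\eta_0\}^2f\,q^{-2r}\,\mathrm dx,$$

where $\kappa$ depends only on $m$ and $d$. The constant cancels in comparisons, so relative efficiencies are explicit. We then find the intensity that slicing produces. With Gaussian errors, the observed range is eventually determined by the noise, and equal allocation wastes every knot taken from its outer parts. For a suitable allocation, on the other hand, slicing strictly improves on uniform sampling unless a certain conditional expectation is constant.

Several ideas are borrowed. The superadditivity argument is standard in stochastic homogenization (Dal Maso & Modica, 1986), and a functional of the above form governs the optimal placement of Dirichlet constraints for the Poisson equation (Buttazzo et al., 2006). Our multiscale bound for gaps between knots is in the spirit of Krieg & Sonnleitner (2024). Knots from the outer slices are concomitants of extreme responses (David & Galambos, 1974). The analysis of the best allocation follows Kiefer & Wolfowitz (1960) and Smith (1971).

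## 2. Smoothing splines on a sampled basis

Let $\mathcal H=\{\eta:J(\eta)<\infty\}=\mathcal N_J\oplus\mathcal H_J$, where $\mathcal N_J$ consists of the polynomials of degree less than $m$. As in Gu (2013, § 4.3), the decomposition is defined through function values on a fixed finite set, the normalizing mesh. Thus any $h\in\mathcal H$ that vanishes on the mesh belongs to $\mathcal H_J$. Let $R_J$ be the reproducing kernel of $\mathcal H_J$.

Given knots $Z=\{x_1^*,\ldots,x_{n^*}^*\}$, the estimator $\hat\eta$ minimizes (1) over the effective model space

$$\mathcal H_E=\mathcal N_J\oplus\operatorname{span}\{R_J(x_j^*,\cdot):j=1,\ldots,n^*\}.$$

Write $V(h)=\int_{\mathcal X}h^2f$. We measure the quality of the basis by

$$D_n(\lambda)=\min_{\eta\in\mathcal H_E}(V+\lambda J)(\eta-\eta_0).$$

Every estimator in $\mathcal H_E$ has squared error at least $D_n(0)$, however its penalty parameter is chosen.

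## 3. Sampling of basis functions

### 3·1. *Response-based sampling*

Call a rule response-based if it selects distinct observations using only $y_1,\ldots,y_n$ and independent randomization. Uniform sampling and every form of slicing are response-based. Let $(X,Y)$ denote a generic observation, and let $y_j^*$ be the selected responses. If the errors have density $\varphi$, then, given all the responses and the selected indices, the knots are independent with densities $p(\cdot\mid y_j^*)$, where

$$p(x\mid y)=f(x)\,\varphi\{y-\eta_0(x)\}/f_Y(y)$$

and $f_Y$ is the density of $Y$.

### 3·2. *Range slicing*

Ma et al. (2015) leave the slice widths and sample sizes open. They liken the slices to histogram bins, and choose their number by the rule of Scott (1992) or fix it in advance. We study the following default version, which we call range slicing.

*Step* 1. Cut $[\min y_i,\max y_i]$ into $K$ intervals of equal length.

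*Step* 2. From each interval draw $n_0$ observations without replacement, taking all of them if there are fewer than $n_0$.

Here $n^*$ denotes the number of knots actually drawn, so $n^*\leqslant Kn_0$.

## 4. Exact rates for function estimation

### 4·1. *Regularity conditions*

*Condition* 1. Either $\mathcal O=\mathbb R^d$ and $\mathcal X$ has a Lipschitz boundary, or $\mathcal O=\mathcal X$ has a $C^\infty$ boundary. The density $f$ is continuous and positive on the closure of $\mathcal X$.

*Condition* 2. The function $\eta_0$ belongs to $\mathcal H$, and there is a nonzero $g\in L_2(\mathcal X)$ such that $J(\eta_0,h)=\int_{\mathcal X}gh$ for all $h\in\mathcal H$.

Put $L=(-\Delta)^m$, so that $g=L\eta_0$ in $\mathcal X$. Condition 2 is the case $p=2$ of the smoothness assumption of Ma et al. (2015), and it includes the natural boundary conditions. It holds, for example, for every nonzero $\eta_0\in H^{2m}$ with compact support in $\mathcal X$.

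*Condition* 3. Given some $\sigma$-field that determines $n^*$, the knots are independent with densities $p_1,\ldots,p_{n^*}$. There are constants $k_n\to\infty$ and $c>0$, an open set $\Omega\subset\mathcal X$ outside which $g=0$ almost everywhere, and a positive continuous function $q$ on $\Omega$, with the following properties.

(a) With probability tending to one, $\sum_j\inf_{\mathcal X}p_j\geqslant ck_n$.

(b) For each $x\in\Omega$ and $\delta>0$ there are a neighbourhood $U$ of $x$ and a constant $C$ such that, with probability tending to one,

$$(1-\delta)k_nq(x)\leqslant\sum_j\inf_Up_j\leqslant\sum_j\sup_Up_j\leqslant(1+\delta)k_nq(x),\qquad\max_j\sup_Up_j\leqslant C.$$

Thus $k_nq$ is the local intensity of the knots, and $q\geqslant c$. Uniform sampling has $k_n=n^*$ and $q=f$. The condition allows most of the knots to accumulate outside $\Omega$.

### 4·2. *Error of a random basis*

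All proofs are in the Supplementary Material below. For a cube $Q$ and a finite set $Z$, define

$$F(Q,Z)=\max\left\{2\int_Qh-\int_Q(Lh)^2:\ h\in H_0^{2m}(Q),\ h=0\text{ on }Z\cap Q\right\}.$$

Let $\Pi_t$ be a Poisson process of intensity $t$, write $F_t=F([0,1]^d,\Pi_t)$, and put

$$\kappa=\sup_{t>0}t^{2r}E(F_t),\qquad\mathcal E(q)=\int_\Omega g^2f\,q^{-2r}\,\mathrm dx.$$

**Theorem 1.** *The constant $\kappa$ is positive and finite. Under Conditions 1–3, $D_n(\lambda)=O_p(k_n^{-2r}+\lambda k_n^{-r})$. If $0\leqslant\lambda=o(k_n^{-r})$, then*

$$k_n^{2r}D_n(\lambda)\to\kappa\,\mathcal E(q)$$

*in probability.*

The next result transfers this limit to the estimator, with the penalty parameter of the order that is optimal for the full basis.

**Theorem 2.** *Assume Conditions 1–3, and let $\lambda\asymp n^{-r/(2r+1)}$.*

*(i) If $k_n=o\{n^{1/(2r+1)}\}$, then both $V(\hat\eta-\eta_0)$ and $(V+\lambda J)(\hat\eta-\eta_0)$ equal $\{1+o_p(1)\}\kappa\,\mathcal E(q)k_n^{-2r}$. No other choice of $\lambda$ is better to first order.*

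*(ii) If $k_n/n^{1/(2r+1)}$ is bounded away from zero, then $(V+\lambda J)(\hat\eta-\eta_0)=O_p\{n^{-2r/(2r+1)}\}$.*

Uniform sampling with $k$ knots has error asymptotic to $\kappa\,\mathcal E(f)k^{-2r}$. We therefore define the efficiency of a rule as

$$\mathrm{eff}_n=\frac1{n^*}\left\{\frac{\kappa\,\mathcal E(f)}{D_n(0)}\right\}^{1/(2r)}.$$

To first order, this is the number of uniform knots that give the same error, divided by the number of knots used. By Theorem 1,

$$\mathrm{eff}_n=\{1+o_p(1)\}\frac{k_n}{n^*}\,e(q),\qquad e(q)=\left\{\frac{\mathcal E(f)}{\mathcal E(q)}\right\}^{1/(2r)}.\tag{2}$$

## 5. Efficiency of slicing

### 5·1. *Equal allocation*

Let $\eta_-$ and $\eta_+$ be the infimum and supremum of $\eta_0$ over $\mathcal X$. For a measure $\alpha$ on $\mathbb R$, write

$$q_\alpha(x)=\int p(x\mid y)\,\alpha(\mathrm dy).$$

**Lemma 1.** *Assume Conditions 1 and 2 and Gaussian errors. For each $\delta>0$ there are $C,c>0$ such that*

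$$p(x\mid y)\leqslant Ce^{-c|y|}\quad\text{whenever}\quad\eta_-+\delta\leqslant\eta_0(x)\leqslant\eta_+-\delta.\tag{3}$$

*For a response-based rule and constants $k_n\to\infty$, let $\alpha_n$ put mass $1/k_n$ at each $y_j^*$. Suppose that $\alpha_n$ converges vaguely in probability to a nonzero measure $\alpha$. Suppose also that, with probability tending to one, its mass on every unit interval is at most a fixed constant. Then Condition 3 holds with $\Omega=\{x\in\mathcal X:\eta_-<\eta_0(x)<\eta_+\}$ and $q=q_\alpha$.*

Inequality (3) says that an observation with an extreme response almost certainly lies where $\eta_0$ is near its maximum or minimum. Its knot does nothing for the rest of the domain. Our main result on slicing quantifies the loss.

**Theorem 3.** *Assume Conditions 1 and 2, Gaussian errors and range slicing.*

*(i) Let $K\geqslant2$ be fixed, $n_0\to\infty$, and $n_0\leqslant n^b$ for some $b<4(K-1)/K^2$. Then $n^*=Kn_0$ with probability tending to one, and in probability*

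$$\mathrm{eff}_n\to\begin{cases}1/K,&K\text{ odd},\\ (2/K)\,e(q_0),&K\text{ even}.\end{cases}$$

*Here $q_0$ is the average of the densities of $X$ given $Y\leqslant\bar\eta$ and given $Y>\bar\eta$, where $\bar\eta=(\eta_-+\eta_+)/2$.*

*(ii) Let $K\to\infty$ and $\log(Kn_0)/\log n\to b\in(0,1)$. Then $\mathrm{eff}_n\min\{K,(\log n)^{1/2}\}$ is bounded away from zero and infinity in probability. If also $K/(\log n)^{1/2}\to\infty$, then*

$$\mathrm{eff}_n=\{1+o_p(1)\}\frac{e(q_\infty)}{2\sigma\{2(1-b)\log n\}^{1/2}},\qquad q_\infty(x)=\int_{-\infty}^\infty p(x\mid y)\,\mathrm dy.$$

For odd $K$, the limit depends on neither $\eta_0$ nor $f$, $\sigma$, $m$ or $d$. In the regime of Theorem 2(i), range slicing then has asymptotically $K^{2r}$ times the squared error of uniform sampling with the same number of knots. With the thin slices of part (ii), Theorem 2 shows that the optimal rate needs order $n^{1/(2r+1)}(\log n)^{1/2}$ knots, against $n^{1/(2r+1)}$ for uniform sampling.

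The collapse sets in only when $\sigma(2\log n)^{1/2}$ is large relative to the range of $\eta_0$. The theorem therefore does not contradict the simulations of Ma et al. (2015), in which $n=1600$ and $(2\log n)^{1/2}<4$.

### 5·2. *Optimal allocation*

Suppose that $n^*\to\infty$ and $n^*=o(n)$. Any probability measure $\alpha$ can then be realized by slicing. Cut $[-B_n,B_n]$ into intervals of length $1/B_n$, with $B_n\to\infty$ sufficiently slowly, and draw $\lfloor n^*\alpha(S)\rfloor$ observations from each interval $S$. For Gaussian errors, Lemma 1 and (2) give $\mathrm{eff}_n\to e(q_\alpha)$ in probability.

To optimize over $\alpha$, put

$$T=\eta_0(X),\qquad\psi=g^2f^{-2r},\qquad\bar\psi(T)=E\{\psi(X)\mid T\},\qquad G_\alpha(t)=\int\frac{\varphi(y-t)}{f_Y(y)}\,\alpha(\mathrm dy).$$

Then $q_\alpha=fG_\alpha(\eta_0)$ and $\mathcal E(q_\alpha)=E\{\bar\psi(T)G_\alpha(T)^{-2r}\}$. Define

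$$\bar e=\left(\frac{E\{\bar\psi(T)\}}{[E\{\bar\psi(T)^{1/(2r+1)}\}]^{2r+1}}\right)^{1/(2r)}.$$

**Theorem 4.** *Assume Conditions 1 and 2 and Gaussian errors.*

*(i) The efficiency $e(q_\alpha)$ attains a maximum $e^*$ over probability measures. A probability measure $\alpha$ is a maximizer if and only if*

$$\Psi_\alpha(y)=E\{\psi(X)G_\alpha(T)^{-2r-1}\mid Y=y\}\leqslant\mathcal E(q_\alpha)\qquad(y\in\mathbb R).$$

*(ii) We have $1\leqslant e^*\leqslant\bar e$, and $e^*>1$ unless $\bar\psi(T)$ is almost surely constant. As $\sigma\to0$, $e^*\to\bar e$.*

*(iii) If $e^*<\bar e$, every maximizer is discrete, with finitely many atoms in any bounded interval.*

The response is thus useful exactly when the level of the surface helps to predict its weighted roughness $\psi$.

Suppose, for instance, that $\eta_0$ is constant on a set of positive measure. Then $\bar\psi(T)$ vanishes with positive probability, while $G_\alpha>0$, so the equality case in the proof gives $1<e^*<\bar e$. The best rule then beats uniform sampling, and it draws its knots from thin slices around isolated response values. This rule depends on $\eta_0$ and serves as a benchmark.

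### 5·3. *Other error distributions*

The collapse in Theorem 3 is due to the light Gaussian tail. Let $f_\vartheta$ be the density proportional to $fe^{\vartheta\eta_0}$.

**Proposition 1.** *Assume Conditions 1 and 2. Let $\varphi$ be positive and continuous, with $\varphi(y-t)/\varphi(y)\to e^{\pm\vartheta t}$ locally uniformly in $t$ as $y\to\pm\infty$, where $0\leqslant\vartheta<\infty$. Let a response-based rule select a nonrandom number $n^*\to\infty$ of observations. Suppose that, for every $B>0$, the proportions of selected responses above $B$ and below $-B$ tend in probability to $\pi$ and $1-\pi$. Then*

$$\mathrm{eff}_n\to e\{\pi f_\vartheta+(1-\pi)f_{-\vartheta}\}$$

*in probability.*

For Student errors $\vartheta=0$, and sampling from the far tails is asymptotically equivalent to uniform sampling. For logistic errors it gives an exponential tilt. With discrete errors, slicing can do much worse than in Theorem 3.

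**Proposition 2.** *Assume Condition 1, and let $\epsilon_i=\pm\sigma$ with equal probabilities. Take a ball with centre $x_0$ and radius $\rho$ whose closure lies in $\mathcal X$. Let $\eta_0(x)=\exp\{-1/(\rho^2-|x-x_0|^2)\}$ in the ball and $\eta_0=0$ elsewhere. There is $c>0$ such that, for range slicing with $K\to\infty$ and any $n_0\geqslant1$, with probability tending to one,*

$$D_n(0)\geqslant c\,K^{-2}n_0^{-2r}(\log K)^{-2d-8m}.$$

Consider the cubic spline with $n_0=1$ and $K\asymp n^{1/3}$, the order given by Scott's rule. In this example $Y$ has a density bounded below on an interval, so $n^*\asymp n^{1/3}$ in probability. This is far above the recommended $n^{2/9+\delta}$. Nevertheless the squared error is at least of order $n^{-2/3}(\log n)^{-18}$, whereas uniform sampling attains $n^{-8/9}$. A rate theorem for slicing therefore needs a restriction on the slices or the errors, in addition to a lower bound on $n^*$.

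Our results do not cover tensor-product splines or $p<2$. We have not evaluated $\kappa$, and we identify the leading constant in the loss of $\hat\eta$ only in the regime of Theorem 2(i).

## Supplementary material

### S1. *Preliminaries*

Let $\|\cdot\|$ be the $L_2$ norm, and write $|h|_{j,A}^2=\int_A\sum_{|\nu|=j}(j!/\nu!)(\partial^\nu h)^2$, omitting $A$ when it is the whole domain. For $h\in H_0^{2m}(Q)$ we have $|h|_{2m}=\|Lh\|$. We use the standard extension, interpolation and polynomial approximation theorems for Sobolev spaces on Lipschitz domains.

We also use the following regularity statement. If $w\in L_2(\mathcal X)$ and $h\in\mathcal H$ satisfies $J(h,\eta)=\int_{\mathcal X}w\eta$ for all $\eta\in\mathcal H$, then

$$Lh=w\ \text{ in }\mathcal X,\qquad|h|_{2m,\mathcal X}\leqslant C\|w\|.\tag{S1}$$

For $\mathcal O=\mathbb R^d$ this follows from Plancherel's theorem. For smooth $\mathcal O=\mathcal X$ it is the regularity theorem for the Neumann problem of a coercive form (Lions & Magenes, 1972, Ch. 2). In particular, $\eta_0\in H^{2m}(\mathcal X)$.

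Suppose that $h\in H^{2m}$ has compact support in $\mathcal X$ and vanishes on the knots and the mesh. For $\eta\in\mathcal H_E$, the reproducing property gives $J(h,\eta)=0$. Hence $\int(Lh)(\eta_0-\eta)=J(h,\eta_0)=\int gh$, and

$$D_n(0)\geqslant\left(\int gh\right)^2\Big/\int(Lh)^2/f.\tag{S2}$$

For upper bounds, let $u$ be the residual of the projection that defines $D_n(\lambda)$. It is $V$-orthogonal to $\mathcal N_J$, so there is $h_1\in\mathcal H_J$ with $J(h_1,\cdot)=V(u,\cdot)$. Let $h_2$ be the component of $\lambda u$ in $\mathcal H_J$, and put $h=h_1+h_2$. Then $J(h,\cdot)=(V+\lambda J)(u,\cdot)$. Testing this identity against $R_J(x_j^*,\cdot)$ and $\eta_0$ gives

$$h=0\text{ on }Z,\qquad D_n(\lambda)=\int gh.\tag{S3}$$

By (S1) with $w=fu$,

$$\int_{\mathcal X}(Lh_1)^2/f\leqslant D_n(\lambda),\qquad|h_1|_{2m}^2\leqslant CD_n(\lambda),\qquad|h_2|_m^2\leqslant\lambda D_n(\lambda).\tag{S4}$$

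### S2. *Three lemmas*

**Lemma S1.** *Assume Condition 3. On an enlarged probability space, the following inclusions hold with probability tending to one.*

*(i) The set $Z$ contains a Poisson process on $\mathcal X$ of intensity $ck_n/2$.*

*(ii) Let $\Omega_0\subset\Omega$ be compact and $0<\delta<1$. For every sufficiently small fixed cube $Q$ with centre $x_Q\in\Omega_0$, we have $\Pi_Q^-\subset Z\cap Q\subset\Pi_Q^+$, where $\Pi_Q^\pm$ are Poisson processes on $Q$ of intensities $(1\pm\delta)k_nq(x_Q)$.*

*Proof.* Work conditionally on the $\sigma$-field in Condition 3. By compactness and the continuity of $q$, part (b) applies to every small enough $Q$, with $\delta/4$ in place of $\delta$ and a common $C$.

Each $p_j$ is a mixture that gives weight $|Q|\inf_Qp_j$ to the uniform law on $Q$. The number of knots drawn from these uniform components is a sum of independent Bernoulli variables, with mean at least $(1-\delta/4)k_nq(x_Q)|Q|$. With probability tending to one it exceeds an independent Poisson variable with mean $(1-\delta)k_nq(x_Q)|Q|$. This gives $\Pi_Q^-$, and the same argument on $\mathcal X$ gives (i).

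For the other inclusion, put $\pi_j=\int_Qp_j\leqslant C|Q|$. A Poisson process on $Q$ with intensity $-p_j\log(1-\pi_j)/\pi_j$ is nonempty with probability $\pi_j$, and a randomly chosen point of it has density $p_j/\pi_j$. It can therefore be coupled to contain $x_j^*$ whenever $x_j^*\in Q$. Its intensity is at most $p_j/(1-C|Q|)$. Superposing these independent processes and adding independent points gives $\Pi_Q^+$, provided that $Q$ is small.

Finitely many such couplings can be placed on one space by making them conditionally independent given the data. ∎

**Lemma S2.** *Let $\Pi$ be a Poisson process of intensity $ck$ on a bounded Lipschitz domain $\mathcal X$, with $k$ large. There is a random seminorm $A$ on $L_2(\mathcal X)$ such that, except on an event of probability $O(e^{-c'k})$,*

$$\left|\int vh\right|\leqslant CA(v)\left(k^{-r}|h_1|_{2m}+k^{-r/2}|h_2|_m\right)\tag{S5}$$

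*for all $v\in L_2$ and all $h=h_1+h_2$ that vanish on $\Pi$. For nonrandom $v$, $E\{A(v)^2\}\leqslant C\|v\|^2$. For all $v$, $A(v)\leqslant W\|v\|_{L_4}$, where $E(W)\leqslant C$.*

*Proof.* Extend $h_1$ and $h_2$ to $\mathbb R^d$, increasing $|h_1|_{2m}$ and $|h_2|_m$ by at most a constant factor. By the cone condition there are $c_0,\ell_0>0$ with the following property: if a grid cube $Q$ of side $\ell\leqslant\ell_0$ meets $\mathcal X$, then $3Q\cap\mathcal X$ contains a cube $Q'$ of side $c_0\ell$.

Divide $Q'$ into $N_0^d$ equal subcubes, and call $Q$ filled if each of them meets $\Pi$. For a large enough constant $N_0$, Markov's polynomial inequality gives

$$\sup_{3Q}|P|\leqslant C\max_{\Pi\cap Q'}|P|$$

for filled $Q$ and all polynomials $P$ of degree less than $2m$. Since $m>d/2$, on $3Q$ we can approximate $h_1$ and $h_2$ uniformly by such polynomials, with errors $C\ell^{2m-d/2}|h_1|_{2m,3Q}$ and $C\ell^{m-d/2}|h_2|_{m,3Q}$. As $h$ vanishes on $\Pi$, every filled $Q$ satisfies

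$$\|h\|_{L_2(Q)}\leqslant C\left(\ell^{2m}|h_1|_{2m,3Q}+\ell^m|h_2|_{m,3Q}\right).\tag{S6}$$

Use the scales $\ell_i=2^ik^{-1/d}\leqslant\ell_0$ for $i\geqslant0$. Let $\mathcal X_i$ be the set of $x\in\mathcal X$ whose grid cube is filled at scale $\ell_i$ and at no smaller scale. Then $\mathrm{pr}(x\in\mathcal X_i)\leqslant C\exp(-c'2^{id})$. Except with probability $O(e^{-c'k})$, all cubes at the largest scale are filled, and the $\mathcal X_i$ cover $\mathcal X$.

At each scale the cubes $3Q$ have bounded overlap. Hence (S6) gives (S5) with

$$A(v)=\sum_i4^{mi}\|v1_{\mathcal X_i}\|.$$

The first bound on $A$ follows from Minkowski's inequality. The second follows from Hölder's inequality, with $W=\sum_i4^{mi}|\mathcal X_i|^{1/4}$. ∎

**Lemma S3.** *(i) We have $0<\kappa<\infty$, and $t^{2r}F_t\to\kappa$ in probability as $t\to\infty$.*

*(ii) Let $\chi\in C_c^\infty\{(0,1)^d\}$ with $0\leqslant\chi\leqslant1$, and let $\gamma>0$. There are $t$ and $C_\gamma$ such that, with probability at least $1-\gamma$, every $h=h_1+h_2$ on the unit cube that vanishes on $\Pi_t$ satisfies*

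$$\left|\int\chi h\right|\leqslant t^{-r}\left\{(\kappa^{1/2}+\gamma)\|Lh_1\|+\gamma|h_1|_{2m}\right\}+C_\gamma|h_2|_m.\tag{S7}$$

*Proof.* (i) The value $F(Q,Z)$ is the supremum of $(\int h)^2/\|Lh\|^2$ over nonzero admissible $h$. Thus $F_t$ is positive and bounded by a constant. Lemma S2 on the unit cube gives $E(F_t)\leqslant Ct^{-2r}$ for large $t$. Hence $0<\kappa<\infty$.

For a cube $Q$ of volume $v$, rescaling shows that $F(Q,\Pi_t)$ has the law of $v^{2r+1}F_{tv}$. Moreover, $F$ is superadditive over disjoint subcubes, because admissible functions can be extended by zero and added.

Fix $t_0$, and pack the unit cube with $\{1+o(1)\}t/t_0$ cubes of volume $t_0/t$. The law of large numbers gives $t^{2r}F_t\geqslant t_0^{2r}E(F_{t_0})-o_p(1)$. As $t_0$ is arbitrary, $t^{2r}F_t\geqslant\kappa-o_p(1)$. This nonnegative variable has mean at most $\kappa$, so it converges to $\kappa$ in probability.

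(ii) First let $h_2=0$. The function $\chi h$ is admissible for $F_t$, so

$$\left|\int\chi h\right|\leqslant F_t^{1/2}\|L(\chi h)\|\leqslant F_t^{1/2}\left(\|Lh\|+C_\chi\|h\|_{H^{2m-1}}\right).$$

For each fixed small $\ell$, all cubes of side $\ell$ are filled with probability tending to one. By (S6), $\|h\|\leqslant o_p(1)|h|_{2m}$ uniformly over $h$ vanishing on $\Pi_t$. The interpolation inequality $\|h\|_{H^{2m-1}}\leqslant\delta|h|_{2m}+C_\delta\|h\|$ gives the same bound for $\|h\|_{H^{2m-1}}$. With (i), this proves (S7) for $h_2=0$, with probability at least $1-\gamma/2$, for a large $t$ that we now fix.

In general, move a polynomial of degree less than $m$ from $h_2$ to $h_1$ so that $\sup|h_2|\leqslant C|h_2|_m$. This leaves the right side of (S7) unchanged. Using bump functions, choose a smooth $h_3$ that agrees with $h_2$ on $\Pi_t$ and satisfies $\|h_3\|_{H^{2m}}\leqslant M\sup|h_2|$, where $M<\infty$ depends only on $\Pi_t$.

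Apply the first case to $h_1+h_3$, and bound $\int\chi(h_2-h_3)$ directly. The additional terms are at most $C(1+M)|h_2|_m$. Bounding $M$ by its $1-\gamma/2$ quantile completes the proof. ∎

### S3. *Proof of Theorem 1*

Use Lemma S2 with the process in Lemma S1(i). Equations (S3)–(S5) give

$$D_n(\lambda)^{1/2}\leqslant CA(g)\left(k_n^{-r}+\lambda^{1/2}k_n^{-r/2}\right),$$

which proves the order bound.

Fix a small $\delta>0$; below, $C$ does not depend on $\delta$. Approximate $g$ by a continuous function with compact support in $\Omega$ that avoids the mesh, and then discretize on a fine grid. This gives a step function $g_0=\sum_Qg_Q1_Q$ on finitely many cubes, whose closures lie in $\Omega$ and avoid the mesh. Let $f_Q$ and $q_Q$ be the values of $f$ and $q$ at the centre of $Q$. We may arrange that:

- Lemma S1(ii) applies to each $Q$;
- $(1+\delta)^{-1}\leqslant f/f_Q\leqslant1+\delta$ on $Q$;
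- $\|g-g_0\|\leqslant\delta$;
- $\mathcal E_0=\sum_Qg_Q^2f_Qq_Q^{-2r}|Q|$ satisfies $|\mathcal E_0^{1/2}-\mathcal E(q)^{1/2}|\leqslant\delta$.

The last requirement can be met because $fq^{-2r}$ is bounded and continuous on $\Omega$.

*Lower bound.* Let $h_Q$ be the maximizer in $F(Q,\Pi_Q^+)$, so that $\int h_Q=\|Lh_Q\|^2=F(Q,\Pi_Q^+)$. Put $h=\sum_Qg_Qf_Qh_Q$. With probability tending to one, $h$ vanishes on $Z$. By Lemma S3(i) and rescaling,

$$S=\int g_0h=\sum_Qg_Q^2f_QF(Q,\Pi_Q^+)=\{1+o_p(1)\}\kappa\,\mathcal E_0\{(1+\delta)k_n\}^{-2r}.$$

Also, $\int(Lh)^2/f\leqslant(1+\delta)S$ and $|h|_{2m}^2\leqslant CS$. Apply (S2), and use (S5) to bound $\int(g-g_0)h$. This gives

$$k_n^rD_n(0)^{1/2}\geqslant\{\kappa\,\mathcal E(q)\}^{1/2}-C\delta-CA(g-g_0)-o_p(1).$$

Since $E\{A(g-g_0)\}\leqslant C\delta$ and $\delta$ is arbitrary, we obtain $k_n^{2r}D_n(0)\geqslant\kappa\,\mathcal E(q)-o_p(1)$. The same bound holds for $D_n(\lambda)\geqslant D_n(0)$.

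*Upper bound.* Choose $\gamma\leqslant\delta$ so small that $3\gamma|\mathcal X|\sup|g_0|^4\leqslant\delta^4$. Choose $\chi$ with $\int(1-\chi)\leqslant\gamma$, and take $t$ from Lemma S3(ii).

Put $\tau_Q=(1-\delta)k_nq_Q$. Tile each $Q$, apart from a set of volume $o(1)$, by cubes $B$ of volume $t/\tau_Q$. When $B$ is mapped onto the unit cube, $\Pi_Q^-\cap B$ becomes a copy of $\Pi_t$. Call $B$ good if (S7) holds for this copy, and let $\chi_B$ be the rescaled cutoff. Define

$$g'=\sum_Qg_Q\sum_{B\subset Q,\ B\text{ good}}\chi_B.$$

Each $B$ is good with probability at least $1-\gamma$, so $E(\|g_0-g'\|_{L_4}^4)\leqslant\delta^4$ for large $n$. By Lemma S2,

$$A(g-g')\leqslant A(g-g_0)+W\|g_0-g'\|_{L_4}.$$

The Cauchy–Schwarz inequality therefore gives $E\{A(g-g')^{1/2}\}\leqslant C\delta^{1/2}$.

Now take $h=h_1+h_2$ from (S3). On the event that $\Pi_Q^-\subset Z$ for all $Q$, rescaling (S7) shows that every good $B\subset Q$ satisfies

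$$\left|\int\chi_Bh\right|\leqslant|B|^{1/2}\left[\tau_Q^{-r}\left\{(\kappa^{1/2}+\gamma)\|Lh_1\|_{L_2(B)}+\gamma|h_1|_{2m,B}\right\}+C_\gamma t^{r/2}\tau_Q^{-r/2}|h_2|_{m,B}\right].$$

Multiply by $|g_Q|$ and sum over $B$ by the Cauchy–Schwarz inequality, using the weights $f_Q$ in the first term. Then (S4) and $q\geqslant c$ yield

$$\left|\int g'h\right|\leqslant k_n^{-r}D_n(\lambda)^{1/2}\left[\{\kappa\,\mathcal E(q)\}^{1/2}+C\delta+C_\delta(\lambda k_n^r)^{1/2}\right].$$

Bound $\int(g-g')h$ by (S5), and recall that $D_n(\lambda)=\int gh$. If $\lambda k_n^r\to0$, it follows that

$$k_n^rD_n(\lambda)^{1/2}\leqslant\{\kappa\,\mathcal E(q)\}^{1/2}+C\delta+CA(g-g')+o_p(1).$$

The variable $A(g-g')$ exceeds $\delta^{1/2}$ with probability at most $C\delta^{1/4}$. Letting $\delta\to0$ completes the proof. ∎

### S4. *Proof of Theorem 2*

Give $\mathcal H$ the norm $\|h\|_\lambda^2=(V+\lambda J)(h)$. For $\lambda\leqslant1$, the Gagliardo–Nirenberg inequality gives

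$$\sup_{\mathcal X}h^2\leqslant C\lambda^{-1/r}\|h\|_\lambda^2.$$

Hence the representer $\Phi_i$ of evaluation at $x_i$ satisfies $\|\Phi_i\|_\lambda^2\leqslant C\lambda^{-1/r}$.

The operator $n^{-1}\sum_i\Phi_i\otimes\Phi_i$ represents the form $V_n(h)=n^{-1}\sum_ih(x_i)^2$, and its mean represents $V$. Its variance in the Hilbert–Schmidt norm is at most $Cn^{-1}\lambda^{-2/r}$, which tends to zero. Therefore

$$(V_n+\lambda J)(h)=\{1+o_p(1)\}\|h\|_\lambda^2\tag{S8}$$

uniformly over $\mathcal H$.

Let $\tilde\eta$ be the projection of $\eta_0$ on $\mathcal H_E$ with respect to $V_n+\lambda J$. The normal equations give, for $h\in\mathcal H_E$,

$$(V_n+\lambda J)(\hat\eta-\tilde\eta,h)=\frac1n\sum_i\epsilon_ih(x_i)-\lambda\int gh.$$

On all of $\mathcal H$, the right side is at most $(\|n^{-1}\sum_i\epsilon_i\Phi_i\|_\lambda+C\lambda)\|h\|_\lambda$. This bound does not involve the knots, so it is unaffected by their dependence on the responses. Also,

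$$E\Big(\big\|n^{-1}\textstyle\sum_i\epsilon_i\Phi_i\big\|_\lambda^2\Big)\leqslant Cn^{-1}\lambda^{-1/r}.$$

Pythagoras' theorem and (S8) now give

$$(V+\lambda J)(\hat\eta-\eta_0)=\{1+o_p(1)\}D_n(\lambda)+O_p(\lambda^2+n^{-1}\lambda^{-1/r}).$$

The last term is $O_p\{n^{-2r/(2r+1)}\}$. In case (i) it is $o_p(k_n^{-2r})$, and $\lambda=o(k_n^{-r})$. Both parts follow from Theorem 1 and the inequality $V(\hat\eta-\eta_0)\geqslant D_n(0)$, which holds for every penalty parameter. ∎

### S5. *Proofs of Lemma 1 and Theorem 3*

*Proof of Lemma* 1. For $y\geqslant0$ and $\eta_-\leqslant t\leqslant\eta_+-\delta$,

$$\frac{f_Y(y)}{\varphi(y-t)}=E\exp\left\{\frac{y(T-t)}{\sigma^2}-\frac{T^2-t^2}{2\sigma^2}\right\}\geqslant C^{-1}\mathrm{pr}(T>\eta_+-\delta/2)\,e^{\delta y/(2\sigma^2)}.$$

The probability is positive because $\eta_0$ is continuous and $f>0$. Negative $y$ are treated symmetrically, which proves (3).

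The first derivatives of a Sobolev function vanish almost everywhere on each of its level sets. Applying this repeatedly to $\eta_0\in H^{2m}(\mathcal X)$ shows that $g=0$ almost everywhere outside $\Omega$.

The assumptions on $\alpha_n$ imply that $\int\phi\,\mathrm d\alpha_n\to\int\phi\,\mathrm d\alpha$ in probability for every continuous $\phi$ that decays exponentially. Let $U$ be a closed ball in $\Omega$. By (3), the functions

$$\inf_{\mathcal X}p(\cdot\mid y),\qquad\inf_Up(\cdot\mid y),\qquad\sup_Up(\cdot\mid y)$$

are of this kind. The first is positive, which gives Condition 3(a). As $U$ shrinks to $x$, the $\alpha$-integrals of the other two tend to $q_\alpha(x)$ by dominated convergence. This gives Condition 3(b) and the continuity of $q_\alpha$. ∎

*Proof of Theorem* 3. Put $u_n=\sigma(2\log n)^{1/2}$. For any fixed $a>0$, the maximum of $\lfloor an\rfloor$ errors is $u_n+o_p(1)$. Apply this to all the observations, and to those at which $\eta_0$ is near an extreme. It follows that

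$$\max y_i=u_n+\eta_++o_p(1),\qquad\min y_i=-u_n+\eta_-+o_p(1).$$

The midrange therefore tends to $\bar\eta$, and the slice width is $\{1+o_p(1)\}2u_n/K$. Since $\eta_0$ is bounded, for fixed $t>0$ we have

$$\inf_{|y|\leqslant tu_n}f_Y(y)\geqslant n^{-t^2-o(1)},\qquad\mathrm{pr}(|Y|>tu_n)\leqslant n^{-t^2+o(1)}.\tag{S9}$$

We first count the knots. In case (i), choose $t>1-2/K$ with $1-t^2>b$. With probability tending to one, each slice contains an interval $[j,j+1]\subset[-tu_n,tu_n]$ with $j$ an integer. By (S9), Chernoff's inequality and a union bound, all such intervals hold at least $n_0$ observations. Hence $n^*=Kn_0$.

In case (ii), take $t<(1-b)^{1/2}$. With probability tending to one, each slice inside $[-tu_n,tu_n]$ contains an interval of a fixed grid with spacing $u_n/(2K)$. By (S9), the expected count in such an interval is at least $n_0n^\delta$ for some $\delta>0$. Chernoff's inequality shows that all these slices supply $n_0$ knots, and there are $\{t+o_p(1)\}K$ of them. For $t>(1-b)^{1/2}$, (S9) shows that only $o_p(Kn_0)$ responses lie outside $[-tu_n,tu_n]$. Consequently

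$$n^*=\{(1-b)^{1/2}+o_p(1)\}Kn_0.\tag{S10}$$

Next suppose that $K$ has constant parity and $2u_n/K\to w\in(0,\infty]$. Take $k_n=n_0$, which tends to infinity. The cut points converge in probability to $\bar\eta+w\mathbb Z$ for even $K$, and to $\bar\eta+w(\mathbb Z+1/2)$ for odd $K$. When $w=\infty$, these sets mean $\{\bar\eta\}$ and the empty set respectively.

By the Glivenko–Cantelli theorem and the law of large numbers for simple random sampling, $\alpha_n$ converges vaguely in probability to

$$\alpha=\sum_S\mathrm{law}(Y\mid Y\in S),$$

where the sum is over the limiting slices. A unit interval meets a bounded number of slices, so Lemma 1 applies.

In case (i) we have $w=\infty$. Thus $q_\alpha=f$ for odd $K$ and $q_\alpha=2q_0$ for even $K$. Since $e$ is homogeneous of degree one, (2) proves (i).

In case (ii) with $K=O(u_n)$, every subsequence has a further subsequence of the kind just treated. Along it, (2) and (S10) show that $K\,\mathrm{eff}_n$ tends in probability to a positive finite constant.

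Finally, suppose that $K/u_n\to\infty$, and take $k_n=Kn_0/(2u_n)$. The slice width tends to zero, and every slice that meets a given bounded set supplies $n_0$ knots. Hence $\alpha_n$ converges vaguely to Lebesgue measure. A unit interval meets $O(K/u_n)$ slices, so Lemma 1 applies with $q=q_\infty$. Equations (2) and (S10) give the stated formula.

The order assertion for a general sequence $K$ follows by passing to subsequences on which $K/u_n$ is bounded or tends to infinity. ∎

### S6. *Proof of Theorem 4*

For any probability measure $\alpha$, we have $E\{G_\alpha(T)\}=1$, and $G_\alpha$ is bounded away from zero on $[\eta_-,\eta_+]$. Hölder's inequality gives

$$\mathcal E(q_\alpha)\geqslant[E\{\bar\psi(T)^{1/(2r+1)}\}]^{2r+1},\tag{S11}$$

with equality if and only if $\bar\psi(T)G_\alpha(T)^{-2r-1}$ is almost surely constant. Thus $e(q_\alpha)\leqslant\bar e$.

(i) Take a sequence of probability measures along which $\mathcal E(q_\alpha)$ tends to its infimum, and a vague limit point $\alpha$. By (3), the corresponding functions $G$ converge to $G_\alpha$ on $(\eta_-,\eta_+)$. Since $\psi(X)=0$ almost surely when $T\in\{\eta_-,\eta_+\}$, Fatou's lemma shows that $\mathcal E(q_\alpha)$ is at most the infimum. In particular $\alpha\neq0$. If its mass were less than one, normalizing it would give a value below the infimum. Hence $\alpha$ is a probability measure and is optimal.

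The right derivative of $\mathcal E(q_\alpha)$ in the direction of a point mass at $y$ is $-2r\{\Psi_\alpha(y)-\mathcal E(q_\alpha)\}$. Differentiation under the expectation is justified because $G_\alpha$ is bounded below and $\psi(X)$ is integrable. This proves necessity.

For sufficiency, the convexity of $z\mapsto z^{-2r}$ gives, for any probability measure $\beta$,

$$\mathcal E(q_\beta)\geqslant\mathcal E(q_\alpha)-2r\int\{\Psi_\alpha(y)-\mathcal E(q_\alpha)\}\,\beta(\mathrm dy).$$

(iii) The function $\Psi_\alpha$ is real analytic, being a ratio of Gaussian convolutions of compactly supported finite measures. Since $\int\Psi_\alpha\,\mathrm d\alpha=\mathcal E(q_\alpha)$, part (i) shows that $\Psi_\alpha=\mathcal E(q_\alpha)$ on the support of any maximizer.

If that support has a finite accumulation point, the equality holds on all of $\mathbb R$. Gaussian convolution is injective, so $\bar\psi(T)G_\alpha(T)^{-2r-1}$ is then almost surely constant. Equality holds in (S11), and $e^*=\bar e$.

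(ii) The law of $Y$ has $G_\alpha=1$ and efficiency one, so $e^*\geqslant1$. Its support is $\mathbb R$. If it is optimal, the argument for (iii) shows that $\bar\psi(T)$ is almost surely constant.

For the limit in $\sigma$, let $H$ be a bounded Lipschitz function, bounded away from zero, with $E\{H(T)\}=1$. The measure $\alpha(\mathrm dy)\propto H(y)f_Y(y)\,\mathrm dy$ has

$$G_\alpha(t)=E\{H(t+\epsilon_1)\}/E\{H(Y)\},$$

which converges uniformly to $H(t)$ as $\sigma\to0$. The infimum of $E\{\bar\psi(T)H(T)^{-2r}\}$ over such $H$ is the right side of (S11). To see this, approximate the normalized version of $\bar\psi^{1/(2r+1)}+\delta$ in $L_1$ by such functions with a common positive lower bound, use dominated convergence, and let $\delta\to0$. Hence $e^*\to\bar e$. ∎

### S7. *Proofs of Propositions 1 and 2*

*Proof of Proposition* 1. Since $\eta_0$ is bounded, $p(\cdot\mid y)\to f_{\pm\vartheta}$ uniformly on $\mathcal X$ as $y\to\pm\infty$. By continuity in $y$, these densities are uniformly bounded. Condition 3 therefore holds with $k_n=n^*$, $\Omega=\mathcal X$ and $q=\pi f_\vartheta+(1-\pi)f_{-\vartheta}$. The result follows from (2). ∎

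*Proof of Proposition* 2. Put $s=\rho^2-|x-x_0|^2$. Differentiation gives

$$\Delta^m\eta_0=\{(4\rho^2)^m+O(s)\}s^{-4m}e^{-1/s}\qquad(s\downarrow0).$$

Consider the shell on which $\log K\leqslant1/s\leqslant1+\log K$. For large $K$, we have $0<\eta_0\leqslant1/K$ and $(-1)^mg\geqslant1/K$ there. The shell contains a cube $Q$ of side $c(\log K)^{-2}$.

With probability tending to one, both error values occur outside the ball, so the slices have width at least $2\sigma/K$. The responses of observations in $Q$ lie in two intervals of length $1/K$, which meet a bounded number of slices. Hence $Q$ contains at most $Cn_0$ knots and mesh points.

Divide $Q$ into equal cubes of side $\ell\asymp(\log K)^{-2}n_0^{-1/d}$, so many that at least half contain none of these points in their interiors. Place a rescaled copy of a fixed nonnegative smooth bump of height one in each empty cube, and let $h$ be the sum. Then

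$$\left|\int gh\right|\geqslant c|Q|/K,\qquad\int(Lh)^2/f\leqslant C|Q|\ell^{-4m}.$$

Inequality (S2) gives $D_n(0)\geqslant c|Q|\ell^{4m}K^{-2}$, which is the stated bound. ∎

## References

Agarwal, G. G. & Studden, W. J. (1980). Asymptotic integrated mean square error using least squares and bias minimizing splines. *Ann. Statist.* **8**, 1307–25.

Barrow, D. L. & Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* **36**, 293–304.

Buttazzo, G., Santambrogio, F. & Varchon, N. (2006). Asymptotics of an optimal compliance-location problem. *ESAIM Control Optim. Calc. Var.* **12**, 752–69.

Cohort, P. (2004). Limit theorems for random normalized distortion. *Ann. Appl. Prob.* **14**, 118–43.

Dal Maso, G. & Modica, L. (1986). Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.* **368**, 28–42.

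David, H. A. & Galambos, J. (1974). The asymptotic theory of concomitants of order statistics. *J. Appl. Prob.* **11**, 762–70.

Dereziński, M., Liang, F., Liao, Z. & Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

Gu, C. (2013). *Smoothing Spline ANOVA Models*. New York: Springer, 2nd ed.

Gu, C. & Kim, Y.-J. (2002). Penalized likelihood regression: General formulation and efficient approximation. *Can. J. Statist.* **30**, 619–28.

Kiefer, J. & Wolfowitz, J. (1960). The equivalence of two extremum problems. *Can. J. Math.* **12**, 363–6.

Kim, Y.-J. & Gu, C. (2004). Smoothing spline Gaussian regression: More scalable computation via efficient approximation. *J. R. Statist. Soc.* B **66**, 337–56.

Krieg, D. & Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.* **44**, 1346–71.

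Lions, J.-L. & Magenes, E. (1972). *Non-Homogeneous Boundary Value Problems and Applications*, vol. I. Berlin: Springer.

Ma, P., Huang, J. Z. & Zhang, N. (2015). Efficient computation of smoothing splines via adaptive basis sampling. *Biometrika* **102**, 631–45.

Meng, C., Zhang, X., Zhang, J., Zhong, W. & Ma, P. (2020). More efficient approximation of smoothing splines via space-filling basis selection. *Biometrika* **107**, 723–35.

Rudi, A., Camoriano, R. & Rosasco, L. (2015). Less is more: Nyström computational regularization. *Adv. Neural Info. Proces. Syst.* **28**, 1657–65.

Scott, D. W. (1992). *Multivariate Density Estimation: Theory, Practice and Visualization*. New York: Wiley.

Smith, J. G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Info. Control* **18**, 203–19.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Info. Theory* **28**, 139–49.
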